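# A Three-Halves Law for Quantile Forward Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constants, the worst-case population guarantee of $K$-step quantile forward regression with smoothly distributed covariates. The covariates must have exponential tails and a score with bounded conditional fourth moments, as well-conditioned Gaussian designs do. The model may be misspecified. Let $\kappa$ be the upper bound on the conditional density of the response, divided by the restricted strong convexity constant of the check loss. We prove that $K\ge s$ steps attain a fraction $\min\{1,c(K/s)^{3/2}/\kappa\}$ of the goodness of fit of any $s$ covariates. Hence $O(s\kappa^{2/3})$ steps match the best subset, whereas earlier guarantees require at least order $s\kappa$. Correctly specified examples show that both orders are exact for $s\ge2$ and $\kappa\ge4$, even with independent standard normal covariates. They also show that the $K=s$ guarantee and the $t$-threshold loss bound of Chen (2022) have the right order. Without smoothness of the covariates, order $s\kappa$ steps can be necessary.

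*Keywords:* Forward regression; Lower bounds; Quantile regression; Weak submodularity

*JEL classification:* C21, C52, C55

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is most useful when the shape of the response distribution changes with the covariates. The linear specification
$$Q_\tau(y|\boldsymbol x)=\alpha+\boldsymbol x^T\boldsymbol\beta$$
restricts one quantile and leaves the conditional density otherwise free. That density also determines the curvature of the loss, so it affects variable selection. With uncorrelated covariates, least squares forward regression finds the population best subset of every size. Its quantile counterpart need not.

Chen (2022) gives guarantees for quantile forward regression. Suppose that the covariates have identity covariance and that the upper and lower bounds on the conditional density have ratio $\kappa$. Chen's theorem 3.1 then guarantees a fraction $1-e^{-1/\kappa}$ of the goodness of fit of the best $s$ covariates. The proof of Chen's lemma 4.2 gives $1-e^{-K/(s\kappa)}$ after $K$ steps. These bounds charge as much for a heterogeneous density as for collinearity.

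We show that a heterogeneous density costs less, and find how much less. For smoothly distributed covariates (assumption 2), $K\ge s\ge 2$ and $\kappa\ge4$, the worst-case population fraction has exact order
$$\min\left\{1,\ \frac1\kappa\left(\frac Ks\right)^{3/2}\right\}.$$
At $K=s$, the order $1/\kappa$ is therefore unimprovable, even for independent covariates. Beyond $K=s$, the guarantee grows faster than linearly, and it reaches one at $K\asymp s\kappa^{2/3}$. If strong convexity is dropped and only the upper density bound is kept, the worst-case excess loss has order $K^{-3/2}$ for fixed $s\ge2$.

The reason is as follows. A step can be slow only if much of the response distribution lies close to the current fitted value. Each selected covariate adds new randomness to that value, so it moves somewhat like a random walk. To slow many steps, the response must put mass throughout the range of this walk. That mass then lies between the fit and the target, where it increases the gradient.

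Section 2 sets up the problem. Section 3 gives the guarantees, section 4 gives the matching examples, and section 5 concludes. The longer proofs are in the appendix.

### Relevant literature

Chen (2022) builds on the submodularity ratio of Das and Kempe (2018) and its connection to restricted strong convexity (Elenberg et al., 2018). For smooth losses and bounded covariates, Shalev-Shwartz et al. (2010) obtain excess loss of order $\|\boldsymbol\beta\|_1^2/K$. Under strong convexity they reach accuracy $\epsilon$ in $O(s\kappa\log(1/\epsilon))$ steps. Axiotis and Sviridenko (2022) obtain support size $O(s\kappa)$ with a regularized thresholding algorithm. Honda and Lin (2023) study the different question of screening consistency for forward quantile procedures.

For general designs, linear dependence on the restricted condition number is a barrier. Foster et al. (2015) give a least squares example in which irrelevant variables distract forward selection. Lin et al. (2026) rule out any smaller exponent for polynomial-time algorithms under a small-set expansion hypothesis. There the ill-conditioning comes from the design. Here it comes from the response density, so there is no conflict. Our examples also use distracting variables, but these are independent of the relevant ones.

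Several ideas in the proofs are borrowed. Controlling occupation times through conditional randomness is Berman's (1973) method of local nondeterminism. The moment bound in appendix A.3 is the argument of Khas'minskii (1959). Grouping steps by the size of the unselected coefficients is in the spirit of Zhang (2011). To our knowledge, the local nondeterminism of greedy fits and the resulting exponents are new.

### Notations

We write $\|\cdot\|$ for the Euclidean norm, $[p]=\{1,\dots,p\}$, and $E[X;\mathcal A]=E[X1_{\mathcal A}]$. The check function is $\rho_\tau(u)=u(\tau-1\{u<0\})$. Positive constants $c,C$ may change between lines. They depend only on the design constant $\Lambda$ or $\Lambda_0$ below, and never on $p,s,K,\tau$ or $\kappa$.

## 2 Model framework and greedy paths

### 2.1 Linear quantile regression

Fix $\tau\in(0,1)$ and a random pair $(y,\boldsymbol x)\in\mathbb R\times\mathbb R^p$. An affine function $B=\alpha+\boldsymbol x^T\boldsymbol b$ has *slope* $\boldsymbol b$ and loss $L(B)=E\rho_\tau(y-B)$. Let $B_S$, with slope $\boldsymbol b_S$, minimize $L$ over all intercepts and all slopes supported on $S\subseteq[p]$. Put $L(S)=L(B_S)$. The goodness of fit of Koenker and Machado (1999) is
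$$R(S)=1-L(S)/L(\emptyset).$$

Let $\psi_B=\tau-1\{y<B\}$, and let $\Omega(A,B)$ be the event that $y$ lies strictly between $A$ and $B$. When $y$ has a conditional density, the identity of Knight (1998) reads
$$D(A,B):=L(A)-L(B)+E[\psi_B(A-B)]=E[\,|y-A|;\Omega(A,B)].\tag{1}$$
The first-order conditions say that $\psi_{B_S}$ is orthogonal to the constant and to every $x_j$ with $j\in S$.

### 2.2 Forward regression algorithms

The $K$-step algorithm starts from $S_0=\emptyset$. At each step it adds the covariate that lowers $L$ most after refitting. The $t$-threshold algorithm does the same, but stops when no covariate lowers $L$ by more than $t$. We also allow approximate choices, as in lemma 4.2 of Chen (2022).

**Definition 2.1.** A *greedy path* is a sequence $\emptyset=S_0\subset\dots\subset S_K$ with $|S_k|=k$ whose gains satisfy
$$\Delta_k:=L(S_k)-L(S_{k+1})\ge\tfrac12\max_j\{L(S_k)-L(S_k\cup\{j\})\},\qquad 0\le k<K.$$

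### 2.3 Related definitions

Fix any set $S^*$ of size $s\le K$. Let $Z=B_{S^*}$ have slope $\boldsymbol\beta$. We do not assume that $Z$ is the conditional quantile. Write $B_k=B_{S_k}$ and $\psi_k=\psi_{B_k}$, and define
$$G_k=L(S_k)-L(S^*),\qquad \gamma_k=\max_j|E\psi_kx_j|,\qquad a_k=\sum_{j\notin S_k}|\beta_j|,\qquad r_k^2=\sum_{j\notin S_k}\beta_j^2 .$$
By (1) and the first-order conditions,
$$\Gamma_k:=G_k+D(Z,B_k)=E[\psi_k(Z-B_k)]\le\gamma_ka_k.\tag{2}$$

## 3 Non-asymptotic guarantees

### 3.1 Assumptions and cumulative gains

**Assumption 1.** *(Response)* $E|y|<\infty$, and $y$ has a conditional density $f(v|\boldsymbol x)\le\bar f$.

**Assumption 2.** *(Design)* There is $\Lambda\ge1$ such that:

(i) $E\exp(|\boldsymbol u^T\boldsymbol x|/\Lambda)\le2$ for every unit vector $\boldsymbol u$.

(ii) $\boldsymbol x$ has a weakly differentiable density $\varphi$, with $\nabla\varphi=-\boldsymbol\sigma\varphi$. For every $S$ and every unit vector $\boldsymbol u$ vanishing on $S$, the score $\boldsymbol\sigma$ satisfies $E[(\boldsymbol u^T\boldsymbol\sigma)^4|\boldsymbol x_S]\le\Lambda^4$.

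**Assumption 3.** *(Restricted strong convexity)* There is $m>0$ such that $D(B_T,B_S)\ge\frac m2\|\boldsymbol b_T-\boldsymbol b_S\|^2$ whenever $|S|,|T|\le K$. We put $\kappa=\bar f/m$.

Suppose that $\boldsymbol x$ has identity covariance and that $f\ge\underline f$ between the fitted values. Then assumption 3 holds with $m=\underline f$, and $\kappa$ is the density ratio.

Assumption 2 holds for $N(0,\boldsymbol\Sigma)$ when the eigenvalues of $\boldsymbol\Sigma$ are bounded above and away from zero. Indeed, $\boldsymbol u^T\boldsymbol\sigma=\boldsymbol u^T\boldsymbol\Sigma^{-1}\boldsymbol x$ is then independent of $\boldsymbol x_S$. This covers the autoregressive designs in Chen's simulations.

It also holds for independent centered covariates with uniformly exponential tails and scores with uniformly bounded fourth moments, since $E(\sum_j u_j\sigma_j)^4\le3\max_jE\sigma_j^4$. A bounded example with unit variance has density proportional to $(1-v^2/11)_+^4$. Discrete and uniform covariates are not covered.

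The first lemma shows that progress forces the fit to load on new covariates.

**Lemma 3.1.** *Under assumptions 1 and 2, let $k<l$, $G_l\ge0$ and $H=L(S_k)-L(S_l)>0$. Then the slope of $B_l$ has norm at least*
$$c\left(\frac{r_kH^2}{\bar f\,(\Gamma_k+\Gamma_l)}\right)^{1/3}$$
*outside $S_k$.*

The second shows that such a sequence of fits cannot spend long near one value, particularly near the edge of its range.

**Lemma 3.2.** *Under assumption 2, let $S^{(1)}\subseteq\dots\subseteq S^{(n)}$, and let $X_i$ be an affine function of $\boldsymbol x_{S^{(i)}}$. Suppose that, for all $i<l$, the slope of $X_l$ has norm at least $d(l-i)^{2/3}$ outside $S^{(i)}$. For $h\ge d>0$, define*
$$N(v)=\#\{i:|X_i-v|\le h\},\qquad q(v)=\min\big(\#\{i:X_i\le v+h\},\ \#\{i:X_i\ge v-h\}\big).$$
*Let $I$ be uniform on $[n]$ and $V-X_I$ uniform on $[-h,h]$, independently of each other and of $\boldsymbol x$. Then every random variable $\omega\ge0$ satisfies*
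$$E\left[\omega\frac{N(V)}{q(V)}\right]\le\frac{Ch}{d\,n^{2/3}}\,(E\omega^{48})^{1/48}.$$

A single step is only guaranteed the gain $c\gamma_k^2/\bar f$. The two lemmas imply that many steps cannot all be this poor.

**Lemma 3.3.** *Under assumptions 1 and 2, let $\mathcal K$ be a set of steps of a greedy path on which $G_k\ge0$, $\gamma_k\ge\underline\gamma>0$, $a_k\le a$ and $r_k\ge r>0$. Then*
$$\sum_{k\in\mathcal K}\Delta_k\ge c\,\frac ra\,\frac{\underline\gamma^2}{\bar f}\,|\mathcal K|^{3/2}.$$

### 3.2 $K$-step quantile forward regression

**Theorem 3.1.** *(Excess loss) Under assumptions 1 and 2, every greedy path satisfies*
$$L(S_K)-L(S^*)\le C\bar f\,\|\boldsymbol\beta\|^2(s/K)^{3/2}.$$

**Theorem 3.2.** *(Goodness of fit) Under assumptions 1–3, every greedy path satisfies*
$$R(S_K)\ge\min\left\{1,\frac c\kappa\left(\frac Ks\right)^{3/2}\right\}R(S^*).$$
*In particular, $L(S_K)\le L(S^*)$ when $K\ge Cs\kappa^{2/3}$.*

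The result passes to samples through the case distinction that Chen (2022) adapts from Shi and Huang (2021). Let $L_n(S)$ be the minimized empirical loss, and put $\zeta=\max_{|S|\le K}|L_n(S)-L(S)|$.

**Corollary 3.1.** *Under assumptions 1–3, if $K\ge Cs\kappa^{2/3}$, the $K$-step algorithm applied to $L_n$ returns a set with $L(\hat S_K)\le L(S^*)+C\kappa s\zeta$.*

*Proof.* Each sample choice has population gain within $2\zeta$ of the best. If the best gain is always at least $4\zeta$, the sample path is a greedy path and theorem 3.2 applies. Otherwise $\gamma_k^2\le C\bar f\zeta$ at some step $k$. Then (2) and assumption 3 give
$$G_K\le G_k\le\gamma_k\sqrt s\,r_k-\tfrac m2r_k^2\le \frac{s\gamma_k^2}{2m}\le C\kappa s\zeta.\qquad\square$$

## 4 Lower bounds

### 4.1 A correctly specified example

Take relevant covariates $x_1,\dots,x_s$ and decoys $z_1,\dots,z_{p_0}$. Put $S^*=[s]$ and
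$$U=s^{-1/2}\sum_jx_j,\qquad\bar z=p_0^{-1/2}\sum_iz_i,\qquad\mathcal E=\{0<U\le h\},\qquad\pi=P(\mathcal E).$$

**Assumption 4.** The decoys are i.i.d., continuous and symmetric, with variance one and $Ez_1^4\le\Lambda_0$. The vector $(x_1,\dots,x_s)$ is independent of them, exchangeable and symmetric about zero, with identity covariance. Moreover, $\pi>0$ and
$$P(U\ge h/2\,|\,\mathcal E)\ge1/\Lambda_0,\qquad E[x_1^2|\mathcal E]\ge1/\Lambda_0,\qquad E[x_1^4|\mathcal E]\le\Lambda_0.$$

We give the response density a narrow peak when $U$ is small and has the sign of $\bar z$. The decoys thus affect the shape of the distribution, but not its $\tau$-th quantile.

**Lemma 4.1.** *There are an integer $M$ and a number $h_0\in(0,1/(2\Lambda_0)]$, depending only on $\Lambda_0$, with the following property. Let $K\ge s$, $p_0=MK$ and $h=h_0\sqrt{s/K}$. Suppose that assumption 4 holds and $\kappa\pi h^2\ge8$. Then there is a response $y$ such that:*

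*(a) $Q_\tau(y|\boldsymbol x)=\varepsilon U$ for some $\varepsilon>0$, and assumptions 1 and 3 hold with $\bar f=\kappa/2$ and $m=1/2$;*

*(b) every greedy path of length $K$ selects only decoys, and $R(S_K)\le CR(S^*)/(\kappa\pi h^2)$;*

*(c) every single covariate has $R(\{j\})\le CR(S^*)/(\kappa\pi s)$;*

*(d) if the covariates are bounded, the density of $y$ given any subset of them has support $[-\tau,1-\tau]$, where it is smooth and lies in $[1/2,\kappa/2]$.*

By (d), the bounded examples satisfy the boundedness, density and eigenvalue conditions of Chen (2022). The construction takes $\varepsilon$ small, so these are weak-signal examples.

### 4.2 $K$-step quantile forward regression

Fix a symmetric unimodal law $F$ with variance one, exponential tails, and an absolutely continuous density whose score has a finite fourth moment. The standard normal law and the bounded law in section 3.1 both qualify. Covariates that are i.i.d. from $F$ satisfy assumption 2, with $\Lambda$ depending only on $F$.

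For such covariates, let $\mathcal R_F(s,K,\kappa)$ be the infimum of $R(S_K)/R(S^*)$ for the $K$-step algorithm. The infimum runs over all $p\ge K$, all responses satisfying assumptions 1 and 3 with $\bar f/m\le\kappa$, and all $S^*$ of size $s$ with $R(S^*)>0$.

**Theorem 4.1.** *For every $\tau\in(0,1)$, $K\ge s\ge2$ and $\kappa\ge4$, and under any rule for breaking ties,*
$$c\min\left\{1,\frac{(K/s)^{3/2}}\kappa\right\}\le\mathcal R_F(s,K,\kappa)\le C\min\left\{1,\frac{(K/s)^{3/2}}\kappa\right\}.$$
*If $K\le cs\kappa^{2/3}$, there is a correctly specified model in this class in which no relevant covariate is selected and $R(S_K)\le R(S^*)/2$.*

Theorem 3.1 is also sharp for all $K\ge s\ge2$. Take $\kappa$ to be a large constant times $(K/s)^{3/2}$. In the resulting example, $G_K\ge G_0/2\ge\varepsilon^2/8$, while $\bar f\|\boldsymbol\beta\|^2(s/K)^{3/2}\le C\varepsilon^2$.

### 4.3 $t$-threshold regression and non-smooth designs

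Lemmas 3.2 and 3.3 of Chen (2022) bound the excess loss of the $t$-threshold algorithm by $\kappa st$. This algorithm stops at the first slow step, so it cannot benefit from lemma 3.3 above.

**Corollary 4.1.** *Let $s\ge2$ and $\kappa\ge C$. There are a correctly specified model with i.i.d. covariates from $F$, satisfying assumptions 1–3, and a threshold $t>0$ for which the $t$-threshold algorithm has excess loss at least $c\kappa st$.*

*Proof.* Use the example of theorem 4.1 with $K=s$, for which $\pi\ge c$. By lemma 4.1(c), every first-step gain is below $t=CG_0/(\kappa s)$. The algorithm selects nothing, and its excess loss is $G_0$. $\square$

In this example, $\sum_{j\in S^*}R(\{j\})/R(S^*)\le C/\kappa$. The submodularity ratio can therefore be of order $1/\kappa$ under our assumptions. A better estimate of that ratio would not yield theorem 3.2.

**Corollary 4.2.** *For $2\le s\le K\le cs\kappa$, there is a correctly specified model satisfying assumptions 1, 2(i) and 3, with identity covariance and covariates bounded by 3, in which the $K$-step algorithm selects no relevant covariate and*
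$$R(S_K)\le\frac{CK}{s\kappa}R(S^*).$$
*Here $c$, $C$ and $\Lambda$ are absolute constants.*

*Proof.* Let $e_1,\dots,e_s$ be independent random signs with average $\bar e$. Independently, let $U$ be uniform on the four points $\pm h,\pm\sqrt{2-h^2}$. Put $x_j=e_j-\bar e+U/\sqrt s$, and take decoys uniform on $[-\sqrt3,\sqrt3]$. Assumption 2(i) follows from Hoeffding's inequality. Assumption 4 holds with $\Lambda_0=81$ and $\pi=1/4$, so lemma 4.1 applies. $\square$

## 5 Conclusion

For smooth designs, the population guarantee of quantile forward regression improves from order $K/(s\kappa)$ to order $(K/s)^{3/2}/\kappa$, and no further. The improvement comes from accumulating steps. It is unavailable at $K=s$, for the threshold rule, and for general bounded orthonormal designs.

Two questions remain. We have not determined the smallest sample size at which the $s\kappa^{2/3}$ bound takes effect. We also do not know whether independence and bounded marginal densities can replace assumption 2(ii).

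## References

Axiotis, K. and M. Sviridenko (2022): "Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime," arXiv:2204.08274.

Berman, S. M. (1973): "Local nondeterminism and local times of Gaussian processes," *Indiana University Mathematics Journal*, 23, 69–94.

Chen, H. (2022): "On the analysis of quantile forward regression," working paper, University of Illinois Urbana-Champaign.

Das, A. and D. Kempe (2018): "Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection," *Journal of Machine Learning Research*, 19, 74–107.

Elenberg, E. R., R. Khanna, A. G. Dimakis, and S. Negahban (2018): "Restricted strong convexity implies weak submodularity," *Annals of Statistics*, 46, 3539–3568.

Foster, D., H. Karloff, and J. Thaler (2015): "Variable selection is hard," *Conference on Learning Theory*; appendix B of the full version.

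Honda, T. and C.-T. Lin (2023): "Forward variable selection for ultra-high dimensional quantile regression models," *Annals of the Institute of Statistical Mathematics*, 75.

Khas'minskii, R. Z. (1959): "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory of Probability and Its Applications*, 4, 309–318.

Knight, K. (1998): "Limiting distributions for $L_1$ regression estimators under general conditions," *Annals of Statistics*, 26, 755–770.

Koenker, R. and G. Bassett (1978): "Regression quantiles," *Econometrica*, 46, 33–50.

Koenker, R. and J. A. Machado (1999): "Goodness of fit and related inference processes for quantile regression," *Journal of the American Statistical Association*, 94, 1296–1310.

Lin, H., V. Mirrokni, and D. P. Woodruff (2026): "The condition-number barrier in sparse least squares," arXiv:2608.02588.

Shalev-Shwartz, S., N. Srebro, and T. Zhang (2010): "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM Journal on Optimization*, 20, 2807–2832.

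Shi, Z. and J. Huang (2021): "Forward-selected panel data approach for program evaluation," *Journal of Econometrics*.

Wintner, A. (1938): *Asymptotic Distributions and Infinite Convolutions*, Edwards Brothers.

Zhang, T. (2011): "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Transactions on Information Theory*, 57, 6215–6221.

## A Proofs

### A.1 A small-ball lemma

**Lemma A.1.** *Under assumption 2, let $Y$ be affine with slope of norm $r>0$ outside $S$. Let $v$ and $h>0$ be functions of $\boldsymbol x_S$. Then:*

*(i) $P(|Y-v|\le h\,|\,\boldsymbol x_S)\le(2\Lambda h/r)\,P(Y\le v+h\,|\,\boldsymbol x_S)^{3/4}$.*

*(ii) If $\xi$ is a linear function of $\boldsymbol x$ with unit slope and $w=(1+\xi^2)^2$, then*
$$E[w^2;|Y-v|\le hw\,|\,\boldsymbol x_S]\le(Ch/r)\,E[w^4|\boldsymbol x_S]^{3/4}.$$

*Proof.* Fix $\boldsymbol x_S$. Let $\boldsymbol u$ be the normalized part of the slope of $Y$ outside $S$, so that $\partial_{\boldsymbol u}Y=r$. Let $\Psi$ be locally Lipschitz, with $\Psi$ and its gradient of polynomial growth. Integration by parts and Hölder's inequality give
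$$E[\partial_{\boldsymbol u}\Psi|\boldsymbol x_S]=E[\Psi\,\boldsymbol u^T\boldsymbol\sigma|\boldsymbol x_S]\le\Lambda E[|\Psi|^{4/3}|\boldsymbol x_S]^{3/4}.$$

For (i), take $\Psi=-\min\{2h,(v+h-Y)_+\}$.

For (ii), take $\Psi$ to be $w^2$ times the truncation of $Y-v$ to $[-hw,hw]$. Then $|\Psi|\le hw^3$. Since $|\partial_{\boldsymbol u}w|\le2w$, almost everywhere
$$\partial_{\boldsymbol u}\Psi\ge rw^21\{|Y-v|\le hw\}-6hw^3.$$
The claim follows with $C=\Lambda+6$. $\square$

### A.2 Proof of lemma 3.1

Let $\boldsymbol b$ be the part of the slope of $B_l$ outside $S_k$. Put $W=|\boldsymbol x^T\boldsymbol b|$, $\Omega=\Omega(B_k,B_l)$ and $\Gamma=\Gamma_k+\Gamma_l$. Since $G_l\ge0$, we have $0<H\le G_k\le\Gamma_k\le\Gamma$. In particular, $r_k>0$ by (2). Convexity and the first-order conditions give
$$H\le E[\psi_k(B_l-B_k)]=E[(\psi_k-\psi_l)\boldsymbol x^T\boldsymbol b]\le E[W;\Omega].$$

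By (1), $E[|y-B_k|;\Omega]=H$. Up to a null set, $\Omega\subseteq\Omega(Z,B_k)\cup\Omega(Z,B_l)$, so (2) gives $E[|y-Z|;\Omega]\le\Gamma$. Hence each of the events
$$\{W\le|y-B_k|/4\},\qquad\{W\le H|y-Z|/(4\Gamma)\}$$
contributes at most $H/4$ to $E[W;\Omega]$.

Outside both events, $|y-B_k|<4W$ and $|Z-B_k|<8\Gamma W/H$. Assumption 1 therefore gives
$$H/2\le8\bar f\,E[W^2;|Z-B_k|<8\Gamma W/H].$$
Apply lemma A.1(ii) with $S=\emptyset$ and $\xi=\boldsymbol x^T\boldsymbol b/\|\boldsymbol b\|$. We have $W\le\|\boldsymbol b\|w$, and the slope of $Z-B_k$ has norm at least $r_k$. Thus $H\le C\bar f\|\boldsymbol b\|^3\Gamma/(Hr_k)$. $\square$

### A.3 Proof of lemma 3.2

Let $\mathcal F_i$ be generated by $\boldsymbol x_{S^{(i)}}$. Fix $v\in\mathbb R$ and an integer $1\le T<2n$. Put
$$Q_l=\#\{i\le l:X_i\le v+h\},\qquad Y_l=1\{|X_l-v|\le h,\ Q_l\le T\}.$$
We first show that, for every $i$,
$$E\Big[\sum_{l\ge i}Y_l\Big|\mathcal F_i\Big]\le\mu_T:=C\frac hd\,n^{1/4}T^{1/12}.\tag{3}$$

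By lemma A.1(i), the terms with $l\le i+T$ contribute at most $1+C(h/d)T^{1/3}$. For $l>i+T$, condition first on $\mathcal F_{l-T}$. The same lemma and Jensen's inequality give
$$E[Y_l|\mathcal F_i]\le\frac{2\Lambda h}{dT^{2/3}}P_l^{3/4},\qquad P_l=P(X_l\le v+h,\ Q_{l-T}\le T\,|\,\mathcal F_i).$$
On the event defining $P_l$, the counter increases at time $l$ and $Q_l\le2T$. At most $2T$ of these events occur. Hence $\sum_l P_l\le2T$ and $\sum_l P_l^{3/4}\le n^{1/4}(2T)^{3/4}$. Since $h\ge d$ and $T<2n$, this proves (3).

Now expand $(\sum_lY_l)^{49}$ over ordered indices, and apply (3) repeatedly to the last index. As $N(v)=\sum_lY_l$ on $\{Q_n\le T\}$,
$$E[N(v)^{49};Q_n\le T]\le49!\,\mu_T^{48}\,EN(v).$$
The same argument applies to the sequence $-X_i$ at the level $-v$. Given $\boldsymbol x$, the variable $V$ has density $N(v)/(2hn)$. Integrating over $v$ therefore gives
$$E[N(V)^{48};q(V)\le T]\le C\mu_T^{48}.$$

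Next, $q(V)\le T$ implies that $\#\{i:X_i\le X_I\}\le T$ or $\#\{i:X_i\ge X_I\}\le T$. Hence $P(q(V)\le T)\le2T/n$. Hölder's inequality with exponents $48$, $48$ and $24/23$ yields
$$E\left[\omega\frac{N(V)}{q(V)};\frac T2<q(V)\le T\right]\le\frac CT(E\omega^{48})^{1/48}\mu_T\left(\frac Tn\right)^{23/24}\le\frac{Ch}{dn^{2/3}}(E\omega^{48})^{1/48}\left(\frac Tn\right)^{1/24}.$$
Since $1\le q(V)\le n$, summing over the powers of two below $2n$ proves the lemma. $\square$

### A.4 Proof of lemma 3.3

Fix $\eta,\gamma>0$. Let $k_1<\dots<k_n$ be the steps in $\mathcal K$ with $\eta/2<\Delta_k\le\eta$ and $\gamma\le\gamma_k<2\gamma$. We claim that
$$n\le C\left(\frac{a\bar f\eta}{r\gamma^2}\right)^2.\tag{4}$$
Assume $n\ge1$, and put $X_i=B_{k_i}$, $S^{(i)}=S_{k_i}$ and $\delta=4\eta/\gamma$.

*Step 1: slow steps require mass near the fit.* Let $\xi_i$ be a covariate, or its negative, with $E\psi_{k_i}\xi_i=\gamma_{k_i}$. Definition 2.1 gives $L(X_i+\delta\xi_i)\ge L(X_i)-2\eta$. So $D(X_i+\delta\xi_i,X_i)\ge\delta\gamma/2$, and (1) implies
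$$\gamma/2\le E[\,|\xi_i|;|y-X_i|\le\delta|\xi_i|\,].\tag{5}$$
The right side is at most $C\bar f\delta$, so $\gamma^2\le C\bar f\eta$.

For $i<l$, we have $L(X_i)-L(X_l)\ge(l-i)\eta/2$ and $\Gamma_{k_i}+\Gamma_{k_l}\le4\gamma a$. By lemma 3.1, the hypothesis of lemma 3.2 holds with
$$d=c\left(\frac{r\eta^2}{\bar f\gamma a}\right)^{1/3}.$$
Since $r\le a$ and $\gamma^2\le C\bar f\eta$, we can decrease $c$ to ensure $d\le\delta$.

*Step 2: there is little such mass on average.* Put $w_i=(1+\xi_i^2)^2$. For $h\ge\delta$, let
$$\Phi(h)=\frac1n\sum_iE[w_i;|y-X_i|\le h],$$
and define $N$ and $q$ with this $h$. Set $\theta=300a$. Each term falls into at least one of the following cases, with $N$ and $q$ evaluated at $y$:

(a) $q\ge2N$ and $|y-Z|\ge\theta w_iN/q$;

(b) $q<2N$;

(c) $|y-Z|<\theta w_iN/q$.

Let $Q$ count the indices $i$ for which $\Omega(Z,X_i)$ occurs. If $Z>y$, every $X_i<y-h$ is counted. If $Z<y$, every $X_i>y+h$ is counted. Thus in case (a), $Q\ge q-N\ge q/2$. There are at most $N$ terms in this case, and their weights sum to at most $2Q|y-Z|/\theta$. By (1) and (2),
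$$E[Q|y-Z|]=\sum_iD(Z,X_i)\le2n\gamma a.$$
So case (a) contributes at most $\gamma/75$ to $\Phi(h)$.

In cases (b) and (c), bound the conditional density of $y$ by $\bar f$. Their contribution is at most
$$2h\bar f\,E\left[2w_I\frac{N(V)}{q(V)}+w_I1\left\{|Z-V|<\theta w_I\frac{N(V)}{q(V)}\right\}\right].$$
Conditioning on $(\boldsymbol x_{S^{(n)}},I,V-X_I)$ fixes $V$, $N(V)$ and $q(V)$. The slope of $Z$ has norm at least $r$ outside $S^{(n)}$. By lemma A.1(ii), the second term inside the expectation has mean at most
$$\frac{C\theta}r\,E\left[\omega\frac{N(V)}{q(V)}\right],\qquad\omega=E[w_I^4|\boldsymbol x_{S^{(n)}},I]^{3/4}.$$
Both $\omega$ and $w_I$ have bounded 48th moments by assumption 2(i). Lemma 3.2 now gives
$$\Phi(h)\le\frac\gamma{75}+\frac{C\bar fah^2}{rdn^{2/3}}.\tag{6}$$

*Step 3: comparison.* If $l\ge0$ is the least integer with $|\xi_i|\le2^l$, then $|\xi_i|\le2^l\le16\cdot8^{-l}w_i$. Average (5) over $i$ and use (6):
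$$\frac\gamma2\le16\sum_{l\ge0}8^{-l}\Phi(2^l\delta)\le\frac\gamma4+\frac{C\bar fa\delta^2}{rdn^{2/3}}.$$
Substituting $\delta$ and $d$ gives $n^{2/3}\le C(a\bar f\eta/(r\gamma^2))^{4/3}$, which is (4).

*Step 4: summation.* Put $J=a\bar f/(r\underline\gamma^2)$ and $A=\sum_{k\in\mathcal K}\Delta_k$. Every gain in $\mathcal K$ is positive, because $\gamma_k>0$. For $\eta_0>0$, sum (4) over $\eta=2^{-i}\eta_0$ and $\gamma=2^j\underline\gamma$ with $i,j\ge0$. This shows that at most $CJ^2\eta_0^2$ steps have gain at most $\eta_0$. At most $A/\eta_0$ steps have larger gain. Taking $\eta_0=(A/J^2)^{1/3}$ gives $|\mathcal K|\le C(AJ)^{2/3}$. $\square$

### A.5 Proofs of theorems 3.1 and 3.2

Both statements are immediate if $G_K\le0$. Suppose $G_K>0$, so that every $r_k$ is positive by (2). For $i\in\mathbb Z$, define the phase
$$\mathcal P_i=\{k<K:2^{-i-1}<r_k\le2^{-i}\}.$$
Let $\bar s_i=4^i\max_{k\in\mathcal P_i}a_k^2$, with $\bar s_i=0$ for an empty phase.

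Assign each $j\in S^*$ to the phase containing the last $k<K$ with $j\notin S_k$. Suppose that $s_l$ indices are assigned to phase $l$. Their coefficients have Euclidean norm at most $2^{-l}$, and hence $\ell_1$ norm at most $2^{-l}\sqrt{s_l}$. Therefore $\sqrt{\bar s_i}\le\sum_{l\ge i}2^{i-l}\sqrt{s_l}$. Young's convolution inequality gives
$$\sum_i\bar s_i\le4s.\tag{7}$$

Suppose that $\mathcal K\subseteq\mathcal P_i$ has total gain at most $A$, and that $\Gamma_k\ge\Gamma>0$ on $\mathcal K$. Apply lemma 3.3 with $a=2^{-i}\sqrt{\bar s_i}$, $r=2^{-i-1}$ and $\underline\gamma=\Gamma/a$. This gives
$$|\mathcal K|\le C\bar s_i\left(\frac{\bar fA\,4^{-i}}{\Gamma^2}\right)^{2/3}.\tag{8}$$
Also, since $G_K>0$, the steps with $G_k\le g$ have total gain at most $g$, for any $g>0$.

*Theorem 3.1.* Split $\mathcal P_i$ according to $2^jG_K\le G_k<2^{j+1}G_K$, $j\ge0$. Use (8) with $\Gamma=2^jG_K$ and $A=2\Gamma$. A nonempty phase has $2^{-i}\le2\|\boldsymbol\beta\|$. Summing over $j$ and using (7) gives
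$$K\le Cs(\bar f\|\boldsymbol\beta\|^2/G_K)^{2/3},$$
which is the claim.

*Theorem 3.2.* On $\mathcal P_i$, assumption 3 gives $\Gamma_k\ge G_k+m4^{-i}/8$. For the steps with $G_k<m4^{-i}$, use (8) with $A=m4^{-i}$ and $\Gamma=A/8$. For the steps with $2^jm4^{-i}\le G_k<2^{j+1}m4^{-i}$, $j\ge0$, use $\Gamma=2^jm4^{-i}$ and $A=2\Gamma$. Summation gives $K\le Cs\kappa^{2/3}$.

If $G_K\le G_0/2$, it follows that $R(S_K)/R(S^*)\ge1/2\ge c(K/s)^{3/2}/\kappa$.

If $G_K>G_0/2$, the arithmetic–geometric mean inequality gives $\Gamma_k^2\ge mG_04^{-i}/4$ on $\mathcal P_i$. Apply (8) to the whole phase with $A=G_0-G_K$, and sum using (7):
$$K\le Cs\left(\kappa\,\frac{G_0-G_K}{G_0}\right)^{2/3}=Cs\left(\kappa\,\frac{R(S_K)}{R(S^*)}\right)^{2/3}.\qquad\square$$

### A.6 Proof of lemma 4.1

Let $\chi$ be smooth and even, with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and put $\Xi(v)=\int_0^v\chi$. Define
$$\mathcal A=\{0<U\operatorname{sgn}\bar z\le h\},\qquad\lambda=\kappa/4,\qquad W=\lambda\pi,\qquad\nu=1/(Wh).$$
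Then $P(\mathcal A)=\pi$, $W\ge2$ and $\nu\le h/2$. We first study the strictly convex limiting loss
$$\ell(B)=E\int_U^B\!\!\int_U^v\{1+\lambda1_{\mathcal A}\chi(v'/\nu)\}\,dv'\,dv.$$
In steps 1–3, fits and gains refer to $\ell$, and $\|B\|$ is the norm of the coefficient vector of $B$. By symmetry, all fits have zero intercept. Also $\ell(S^*)=0$ and $\ell(\emptyset)=\ell(0)\ge1/2$. The negative derivative at $B$ in the direction $\xi$ is
$$E[\xi(U-B)]+W\nu\,E[\xi\{\Xi(U/\nu)-\Xi(B/\nu)\}\,|\,\mathcal A].\tag{9}$$

We use an elementary fact. Suppose that a convex function has curvature at least $\mu$ on a ball of radius $\varrho$, and gradient of norm $g<\mu\varrho$ at the center. Then its minimizer is within $g/\mu$ of the center, and the decrease in value is at most $g^2/(2\mu)$.

*Step 1: curvature.* Given $\mathcal A$, the decoys keep their joint law and all covariates have mean zero. Each $x_j$ has the same even moments as given $\mathcal E$. The vector $(E[x_jz_i|\mathcal A])_i$ has norm $s^{-1/2}E[U|\mathcal E]\,E|\bar z|\le h$.

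Let $\xi$ and $B$ involve only the intercept, the decoys and one fixed $x_j$, with $\|\xi\|=1$. Then $E[\xi^2|\mathcal A]\ge1/\Lambda_0-h\ge1/(2\Lambda_0)$ and $E[\xi^4|\mathcal A]\le C$. Since $\chi(v)\ge1-v^2$, the second derivative of $\ell$ at $B$ along $\xi$ is
$$1+WE[\chi(B/\nu)\xi^2|\mathcal A]\ge W\left(\frac1{2\Lambda_0}-\frac{C\|B\|^2}{\nu^2}\right).$$
So there is $c_1>0$ such that the curvature is at least $c_1W$ when $\|B\|\le c_1\nu$. In directions involving only decoys, it is at most $2W$ everywhere.

*Step 2: decoys achieve little.* At $B=0$, expression (9) with $\xi=z_i$ equals $g/\sqrt{p_0}$, where
$$g=W\nu\,E[\Xi(U/\nu)|\mathcal E]\,E|\bar z|\in[c_2W\nu,\ 2W\nu].$$
The lower bound uses $\nu\le h/2$, assumption 4 and $E|\bar z|\ge(E\bar z^4)^{-1/2}$. The constants $c_1,c_2$ depend only on $\Lambda_0$.

Let $S$ consist of $k\le K$ decoys. Within this model, the gradient at zero has norm at most $2W\nu\sqrt{k/(MK)}$. For a sufficiently large $M\ge2$, the elementary fact gives
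$$\|B_S\|\le\min\{c_1/2,c_2/8\}\,\nu,\qquad\ell(\emptyset)-\ell(S)\le\frac{Ck}{KWh^2}.\tag{10}$$

*Step 3: decoys are nevertheless preferred.* Between $0$ and $B_S$, the decoy part of the gradient changes in norm by at most $2W\|B_S\|\le g/4$. There are at least $p_0/2$ unselected decoys, and their derivatives are equal by symmetry. Each therefore has absolute derivative at least $g/(2\sqrt{p_0})$. Adding one gains at least
$$\frac{g^2}{16p_0W}\ge\frac{c_2^2}{16Mh_0^2\,sW}.\tag{11}$$

By exchangeability, the derivative at $B_S$ along $x_j$ is $s^{-1/2}$ times the derivative along $U$. By (9), its absolute value is at most $(1+4W\nu h)/\sqrt s=5/\sqrt s$. If $h_0<c_1^2/10$, the elementary fact applies in the model $S\cup\{j\}$, on the ball of radius $c_1\nu/2$ about $B_S$. So adding $x_j$, with refitting, gains at most
$$\frac{25}{2c_1sW}.\tag{12}$$
Choose $h_0$ so small that the right side of (11) is at least three times (12). Then every greedy path for $\ell$ selects only decoys. Together, (10) and (12) give the bounds in (b) and (c) for $\ell$.

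*Step 4: a response with this limiting loss.* Put $\tau_0=\min(\tau,1-\tau)/2$. Let $g_-$ and $g_+$ be smooth probability densities with compact supports in $(-\tau,-\tau_0)$ and $(\tau_0,1-\tau)$. When $|U|\le\varepsilon^{-1/2}$, define on $[-\tau,1-\tau]$
$$f(v|\boldsymbol x)=1+\lambda1_{\mathcal A}\chi\Big(\frac v{\varepsilon\nu}\Big)-c_-g_-(v)-c_+g_+(v),$$
where
$$c_-=\varepsilon U+\lambda1_{\mathcal A}\int_{-\infty}^{\varepsilon U}\chi\Big(\frac v{\varepsilon\nu}\Big)dv,\qquad c_+=-\varepsilon U+\lambda1_{\mathcal A}\int_{\varepsilon U}^\infty\chi\Big(\frac v{\varepsilon\nu}\Big)dv.$$
When $|U|>\varepsilon^{-1/2}$, let $y-\varepsilon U$ be uniform on $[-\tau,1-\tau]$.

We have $|c_\pm|\le\sqrt\varepsilon+4\lambda\varepsilon\nu$. For small $\varepsilon$, therefore, $f$ is a density with values in $[1/2,\kappa/2]$ on its support, and its $\tau$-th quantile is $\varepsilon U$. With bounded covariates, the second case never occurs for small $\varepsilon$. Averaging over the omitted covariates then proves (d).

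The rescaled loss is
$$\ell_\varepsilon(B):=\frac{L(\varepsilon B)-L(\varepsilon U)}{\varepsilon^2}=E\int_U^B\!\!\int_U^vf(\varepsilon v'|\boldsymbol x)\,dv'\,dv.$$
Its integrand is bounded, and agrees with that of $\ell$ when $|U|\le\varepsilon^{-1/2}$ and $\varepsilon|v'|\le\tau_0$. By dominated convergence, $\ell_\varepsilon$ and its directional second derivatives converge to those of $\ell$, uniformly on bounded sets, as $\varepsilon\to0$.

The curvature of $\ell$ is at least one. Hence the minimizers and minima over each of the finitely many submodels converge. For small $\varepsilon$, the curvature of $\ell_\varepsilon$ is at least $1/2$ on a ball containing all these minimizers. This gives assumption 3 with $m=1/2$, and completes (a). The factor three in step 3 remains larger than two for small $\varepsilon$, and the bounds on gains change by at most a constant factor. This proves (b) and (c). $\square$

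### A.7 Proof of theorem 4.1

The lower bound is theorem 3.2. For the upper bound, we verify assumption 4.

Convolutions of symmetric unimodal laws are symmetric and unimodal (Wintner, 1938), so $U$ has such a law. Its density is at most $\Lambda$ by lemma A.1(i). Chebyshev's inequality then gives
$$P(1/(4\Lambda)<|U|\le2)\ge\tfrac34-\tfrac12=\tfrac14.$$
By unimodality, the density is at least $1/16$ on $[-1/(4\Lambda),1/(4\Lambda)]$. For $h\le1/(4\Lambda)$, we obtain
$$h/16\le\pi\le\Lambda h,\qquad P(U\ge h/2\,|\,\mathcal E)\ge1/(32\Lambda).$$

Since $s\ge2$, lemma A.1(i) also gives $P(\mathcal E|x_1)\le\sqrt2\Lambda h$. So the law of $x_1$ given $\mathcal E$ is at most $23\Lambda$ times $F$. Its fourth moment is therefore at most $C$. Its density is at most $23\Lambda^2$, so its second moment is at least $c$. Thus assumption 4 holds for all $h\le1/(4\Lambda)$, with some $\Lambda_0\ge4\Lambda$ depending only on $\Lambda$.

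With $h=h_0\sqrt{s/K}$, we have $\kappa\pi h^2\ge c\kappa(s/K)^{3/2}$. If $\kappa\pi h^2\ge8$, lemma 4.1 gives $R(S_K)/R(S^*)\le C(K/s)^{3/2}/\kappa$. This ratio is also at most one, by correct specification. When $K\le cs\kappa^{2/3}$ with $c$ small, this case applies, only decoys are selected, and the ratio is at most $1/2$.

If $\kappa\pi h^2<8$, then $(K/s)^{3/2}/\kappa\ge c$, and it suffices to give one admissible model with ratio at most one. The density in step 4 of appendix A.6, with $\lambda=0$ and $\varepsilon$ small, is such a model. It is correctly specified, with $\bar f=2$ and $m=1/2$. $\square$
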